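# A sharp pinching condition for the boundary controllability of parabolic systems with a Jordan diffusion matrix

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study $n\ge3$ coupled parabolic equations on an interval, with one scalar control at the left endpoint. The diffusion matrix is a Jordan block, and the lower left entry $\alpha(x)$ of the coupling matrix $A(x)$ does not vanish. For odd $n$, the null controllable data have finite codimension at every time if $A$ is analytic, or if $A$ is continuous and
$$\Big|\big(\alpha(x)/\alpha(x')\big)^{1/n}-1\Big|<\tan\frac\pi n\,\tan\frac\pi{2n}\qquad\text{whenever }x\le x'.$$
The constant is optimal. Among the smooth matrices for which it is exceeded, a Baire-generic one gives a system that is approximately controllable but null controllable at no time, even up to finite codimension. For even $n$ (with $\alpha<0$ if $n=4$), this failure is generic without any threshold.

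## 1. Introduction and main results

Fix $n\ge3$, $d\ge1$ and $B\in\mathbb R^n\setminus\{0\}$. We write $M^\star$ for the conjugate transpose and $e_1,\dots,e_n$ for the canonical basis. Let $D=dI+N$, where $N$ has ones on the superdiagonal and zeros elsewhere. This matrix is positive definite. We consider
$$
\begin{cases}
z_t-Dz_{xx}+A(x)z=0&\text{in }(0,T)\times(0,\pi),\\
z(\cdot,0)=Bv,\quad z(\cdot,\pi)=0&\text{in }(0,T),\\
z(0,\cdot)=z^0&\text{in }(0,\pi).
\end{cases}\tag{1}
$$
Throughout, $A\in C^0([0,\pi];\mathbb R^{n\times n})$, and **its entry $\alpha:=a_{n1}$ has no zero in $[0,\pi]$**.

Let $L^\star=-D^\star\partial_{xx}+A^\star$, with domain $H^2\cap H^1_0$, and let $b=DB$. For $\varphi^0\in H^1_0$, set $\varphi(t)=e^{-tL^\star}\varphi^0$ and $h(t)=b^\star\varphi_x(t,0)$. For $z^0\in H^{-1}(0,\pi;\mathbb R^n)$ and $v\in L^2(0,T)$, the transposition solution of (1) satisfies, with a bilinear pairing,
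$$\langle z(T),\varphi^0\rangle-\langle z^0,\varphi(T)\rangle=\int_0^Tv(T-t)h(t)\,dt.\tag{2}$$
We use the following notions.

- $\mathcal X_T$ is the space of data $z^0$ for which some control gives $z(T)=0$. The system is *null controllable* at time $T$ if $\mathcal X_T=H^{-1}$.
- It is *approximately controllable* at time $T$ if the states reachable from any $z^0$ are dense in $H^{-1}$.
- An eigenfunction $\Phi$ of $L^\star$ is *invisible* if $b^\star\Phi'(0)=0$.

By the Fattorini–Hautus test [18], approximate controllability at any time is equivalent to the absence of invisible eigenfunctions. The test requires an analytic semigroup, a compact resolvent and complete root vectors. Completeness follows here from Lidskii's theorem [12, Ch. V], since a resolvent is accretive and of trace class.

**Diagonalizable diffusion matrices.** For scalar diffusion and constant coupling, boundary controllability is characterized in [10, 2]. For a cascade of two heat equations with coupling $q(x)$, any minimal time in $[0,\infty]$ can occur [3]. There, an approximately controllable system can have a positive minimal time for boundary control only if $\int_0^\pi q=0$. See [5, 14] for later work on minimal times.

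**Non-diagonalizable diffusion matrices.** Distributed control is treated in [11] for Jordan blocks of size at most four, in [15, 7] for constant matrices, and in [1] for time-dependent ones. The closest work is that of Duprez, González-Burgos and Souza [9], who study (1) with $B=e_n$ and $A=\alpha e_ne_1^\star$ constant. When $n$ is odd or $\alpha<0$, they prove that approximate and null controllability are equivalent, and that only finitely many modes can obstruct them. Their moment method uses the explicit spectrum. We know of no corresponding result for variable $A$.

We ask how much the coupling may vary in space before this conclusion is lost. Set
$$\beta=|\alpha|^{1/n},\qquad \theta(A)=\max_{0\le x\le x'\le\pi}\Big|\frac{\beta(x)}{\beta(x')}-1\Big|,\qquad\theta_n=\tan\frac\pi n\,\tan\frac\pi{2n}.$$
Let $\mathcal S$ be the set of smooth matrices $A$ with nonvanishing $\alpha$, with the $C^\infty$ topology.

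**Theorem 1.1.** *Let $n\ge3$ be odd. Assume that*

*a) $\theta(A)<\theta_n$, or*

*b) $A$ is real analytic on $[0,\pi]$.*

*Then $\mathcal X_T$ is closed, has finite codimension and does not depend on $T>0$. System (1) is null controllable if and only if it is approximately controllable. Both properties hold on an open dense subset of $\{A\in\mathcal S:\theta(A)<\theta_n\}$.*

**Theorem 1.2.** *Let $n\ge3$ be odd. For $A$ in a residual subset of the open set $\{A\in\mathcal S:\theta(A)>\theta_n\}$, system (1) is approximately controllable, but $\mathcal X_T$ has infinite codimension for every $T>0$.*

**Theorem 1.3.** *Let $n\ge4$ be even. The conclusion of Theorem 1.2 holds on a residual subset of $\{A\in\mathcal S:\alpha<0\}$. If $n\ge6$, it holds on a residual subset of $\mathcal S$.*

Thus, for $n\ge3$ and $\alpha\ne0$, the finite codimension found in [9] is stable under perturbations of $A$ when $n$ is odd, and unstable when $n$ is even. The restriction $x\le x'$ in $\theta(A)$ has a further consequence.

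**Corollary 1.4.** *For every odd $n\ge3$ there is $A\in\mathcal S$ such that the system is null controllable at every time from $x=0$, while from $x=\pi$ it is approximately controllable but null controllable at no time.*

**Remark 1.1.** The threshold does not involve $d$, $B$ or the other entries of $A$. We have $\theta_3=1$ and $\theta_5=\sqrt5-2$. For three equations, condition a) reads
$$|\alpha(x)|<8\,|\alpha(x')|\qquad\text{for }x\le x'.$$
The coupling may grow arbitrarily away from the control, but it must not drop by a factor of $8$.

**Remark 1.2.** Analytic matrices are dense, so Theorem 1.1 b) shows that the failure in Theorem 1.2 cannot hold on an open set. Our negative results perturb the whole matrix $A$, and we do not prove them within the family $\alpha(x)e_ne_1^\star$. We do not treat non-analytic $A$ with $\theta(A)=\theta_n$, nor the case $n=4$, $\alpha>0$.

**Remark 1.3.** At high frequency, the eigenvalue equation has $2n$ modes, ordered at each point by their growth rates. The conditions at $x=0$ favour the $n-1$ fastest modes, and those at $x=\pi$ favour the $n$ slowest. The constant $\theta_n$ decides whether one mode can pass from the first group to the second.

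The resulting alternative is in the spirit of the Mañé–Bochi–Viana dichotomy [6]. We also use classical asymptotic integration [21], pseudomodes as in [8], and the device of reading a coefficient off a prescribed solution, as in [20] and [9].

Section 2 contains the tools. Theorem 1.1 is proved in Section 3, and the other results in Section 4.

## 2. Preliminaries

### 2.1. Spectral analysis

Consider, for large $|\lambda|$, the equation
$$-D^\star\Phi''+A^\star\Phi=\lambda\Phi.\tag{3}$$
Write $\lambda=dk^2$ with $\Re k\ge0$, and set
$$\rho=|k|,\qquad\varepsilon=\rho^{-2/n},\qquad\kappa=\frac{\rho\varepsilon}{2d},\qquad y=\frac{\Im k}{\kappa}.$$
Since $n\ge3$, we have $\kappa\ge\rho^{1/n}/(2d)$.

Put $\Phi=\Theta\Psi$ with $\Theta=\operatorname{diag}(1,\varepsilon^{-1},\dots,\varepsilon^{1-n})$. Then $\Theta^{-1}N^\star\Theta=\varepsilon N^\star$ and $\Theta^{-1}A^\star\Theta=\rho^2\varepsilon(\alpha e_1e_n^\star+O(\varepsilon))$. Hence (3) becomes
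$$\Psi''=\mathcal M\Psi,\qquad\mathcal M=-k^2I+2k\kappa\Big(\frac k\rho N^\star+\frac\rho k\,\alpha e_1e_n^\star+O(\varepsilon)\Big).\tag{4}$$

Assume now that $y$ is bounded, so that $k/\rho=1+O(\varepsilon)$. Let $\omega_1,\dots,\omega_n$ be the $n$-th roots of $\operatorname{sign}\alpha$, and let $s_j=\Im\omega_j$. The matrix $N^\star+\alpha e_1e_n^\star$ has eigenvalues $\beta\omega_j$ and eigenvectors $((\beta\omega_j)^{1-l})_{1\le l\le n}$.

Given a $C^1$ function $\tilde\beta$ uniformly close to $\beta$, let $P$ be the Vandermonde matrix with columns $P_j=((\tilde\beta\omega_j)^{1-l})_l$. Let $K=\operatorname{diag}(k-\kappa\tilde\beta\omega_j)$. Then
$$P^{-1}\mathcal MP=-K^2+O\big(\rho\kappa(\varepsilon+\|\beta-\tilde\beta\|_\infty)\big).$$
Define $X=(X^+,X^-)\in\mathbb C^{2n}$ by
$$\Psi=P(X^++X^-),\qquad\Psi'=iPK(X^+-X^-).\tag{5}$$
Differentiating both relations gives
$$X'=(\Lambda+R)X,\qquad\Lambda=\operatorname{diag}(iK,-iK),\qquad|R|\le C\big(\kappa\varepsilon+\kappa\|\beta-\tilde\beta\|_\infty+\|\tilde\beta'\|_\infty\big).\tag{6}$$
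For smooth $A$ we take $\tilde\beta=\beta$, and then $R$ and each of its derivatives are $O(\kappa\varepsilon+1)$. For analytic $A$, this also holds in a fixed complex neighbourhood of $[0,\pi]$.

We call the indices $a=(j,\pm)$ *modes*. Their *rates* are
$$r_{(j,\pm)}(x)=\pm\big(s_j\beta(x)-y\big),$$
so that $\Re\Lambda_a=\kappa\,(r_a+O(\|\beta-\tilde\beta\|_\infty))$. For a set $I$ of modes, $X_I$ is the corresponding part of $X$.

For odd $n$, the $s_j$ are the distinct numbers $\sin(m\pi/n)$, $|m|\le(n-1)/2$. For consecutive values $s'=\sin\frac{m\pi}n\ge0$ and $s=\sin\frac{(m+1)\pi}n$,
$$\frac{s-s'}{s+s'}=\tan\frac{\pi}{2n}\,\cot\frac{(2m+1)\pi}{2n}\ \ge\ \theta_n,\tag{7}$$
with equality for the two largest values.

### 2.2. A cone estimate

**Lemma 2.1.** *Let $X\not\equiv0$ satisfy $|X'-\Lambda X|\le\eta|X|$ on $[x_0,x_1]$, with $\Lambda(x)$ diagonal. Assume $\Re\Lambda_a-\Re\Lambda_{a'}\ge\gamma>0$ for all $a\in I$, $a'\notin I$. Set $Q=|X_{I^c}|/|X_I|$. If $Q(x_0)\le Q_0$, where $Q_0\ge1$ and $8Q_0\eta\le\gamma$, then*
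$$Q(x)\le Q(x_0)e^{-\gamma(x-x_0)/2}+4\eta/\gamma.$$

*Proof.* By Gronwall's lemma, $X$ never vanishes. As long as $Q\le2Q_0$, we have almost everywhere
$$Q'\le-\gamma Q+\eta(1+Q)^2\le-\tfrac\gamma2Q+2\eta.$$
This gives the stated bound, which is less than $2Q_0$ and therefore persists. $\square$

We say that $I$ *dominates*. Read from right to left, the lemma applies with $I$ and $I^c$ exchanged.

### 2.3. A quantitative Fattorini–Hautus test

Let $S(x,\lambda)$ be the matrix solution of (3) with $S(0,\lambda)=0$ and $S'(0,\lambda)=I$. The following auxiliary result combines flatness expansions [16], Bézout identities as in [22], and a telescoping argument [17, 4]. For an abstract treatment of the finite-dimensional obstruction, see [19].

**Proposition 2.2.** *Assume that there are $C,\lambda_0>0$ such that*
$$|f|\le e^{C|\lambda|^{1/2}}\big(|S(\pi,\lambda)f|+|b^\star f|\big)\qquad\text{for }f\in\mathbb C^n,\ |\lambda|\ge\lambda_0.\tag{8}$$
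*Then there is a finite-dimensional $L^\star$-invariant space $\mathcal N$, whose elements satisfy $b^\star u'(0)=0$, such that $\mathcal X_T=\mathcal N^\perp$ for every $T>0$.*

*Proof.* **Step 1.** Let $\mathcal A$ be the algebra of entire functions bounded by $Ce^{C|\lambda|^{1/2}}$ for some $C$. Equivalently, their Taylor coefficients are bounded by $C^{m+1}/(2m)!$ for some $C$. By Hörmander's theorem [13], finitely many $F_i\in\mathcal A$ generate the unit ideal if $\sum|F_i|\ge ce^{-C|\lambda|^{1/2}}$ on $\mathbb C$.

Let $\mathcal Vg$ solve $-D^\star u''+A^\star u=g$ with $u(0)=u'(0)=0$. The Volterra kernel is $O(x-x')$, so $\|\mathcal V^m\|_{C^0\to C^2}\le C^m/(2m)!$ for $m\ge1$. Thus $S=\sum_m\lambda^m\mathcal V^mS(\cdot,0)$ has entries in $\mathcal A$.

Let $\Delta_i$ be the maximal minors of the $(n+1)\times n$ matrix formed by $S(\pi,\lambda)$ and $b^\star$. By (8) and the Cauchy–Binet formula, $\sum|\Delta_i|\ge ce^{-C|\lambda|^{1/2}}$ for $|\lambda|\ge\lambda_0$. Let $\mathfrak p$ be the monic polynomial whose zeros are their common zeros, with multiplicity. Hörmander's theorem applies to the $\Delta_i/\mathfrak p$. With Cramer's rule, it gives matrices $F_1,F_2$ over $\mathcal A$ such that
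$$F_1(\lambda)S(\pi,\lambda)+F_2(\lambda)b^\star=\mathfrak p(\lambda)I.$$

**Step 2.** By Cauchy's estimates, $F\mapsto F(-\partial_t)$ is an action of $\mathcal A$ on holomorphic functions. The solution $\varphi$ is holomorphic in a sector of the $t$-plane. With $f=\varphi_x(\cdot,0)$, we have $\varphi=S(\cdot,0)f-\mathcal V\varphi_t$, and iteration gives $\varphi=S(\cdot,-\partial_t)f$. In particular $S(\pi,-\partial_t)f=0$, whence
$$\mathfrak p(L^\star)\varphi=S(\cdot,-\partial_t)F_2(-\partial_t)h.$$

Let $E$ be the sum of the root spaces of $L^\star$ at the zeros of $\mathfrak p$. Write $\varphi=\varphi_E+\varphi_1$ using the Riesz projection onto $E$. On the complementary space, $\mathfrak p(L^\star)$ has a bounded inverse. For each fixed $i$, the last identity and its time derivatives therefore give
$$\|(L^\star)^i\varphi_1(t)\|_{H^2}\le[h]_t:=\sum_{m\ge0}\frac{C^{m+1}}{(2m)!}|h^{(m)}(t)|.$$
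Define
$$\mathcal N=\{u\in E:\ b^\star((L^\star)^iu)'(0)=0\text{ for }0\le i<\dim E\}.$$
It is invariant by the Cayley–Hamilton theorem. The distance from $\varphi_E(t)$ to $\mathcal N$ is controlled by finitely many time derivatives of $h-b^\star\partial_x\varphi_1(\cdot,0)$. After enlarging $C$,
$$\nu(t):=\operatorname{dist}_{H^1_0}(\varphi(t),\mathcal N)\le[h]_t.$$

**Step 3.** Let $0\le t<t+\tau\le T\le1$. Solutions in $\mathcal N$ have zero observation. Hence $|h|\le C\tau^{-1}\nu(t)$ on a complex disc of radius $c\tau$ centred at $t+\tau/2$.

A holomorphic function $g$ bounded by $1$ on the unit disc satisfies
$$\sup_{|\zeta|\le1/2}|g|\le C\|g\|_{L^1(-1/2,1/2)}^\sigma$$
for some absolute $\sigma\in(0,1)$, by the two-constants theorem and the bound on $g'$. We rescale, apply Cauchy's estimates to $[h]_{t+\tau/2}$, and use $\nu(t+\tau)\le C\nu(t+\tau/2)$. This gives
$$\nu(t+\tau)\le e^{C/\tau}\|h\|_{L^1(0,T)}^\sigma\,\nu(t)^{1-\sigma}.$$

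Take $\vartheta\in(1-\sigma,1)$, $t_m=T\vartheta^m$ and $w_m=e^{-C'/(t_m-t_{m+1})}\nu(t_m)$. For large $C'$, we get $w_m\le\|h\|_{L^1}^\sigma w_{m+1}^{1-\sigma}$. The sequence is bounded, so $\sup w_m\le\|h\|_{L^1}$. Thus
$$\nu(T)\le e^{C/T}\|h\|_{L^2(0,T)}.$$
By (2) and Hahn–Banach, $\mathcal N^\perp\subset\mathcal X_T$ for $T\le1$, hence for all $T$. The converse follows from (2) and $e^{-TL^\star}\mathcal N=\mathcal N$. $\square$

### 2.4. Generic approximate controllability

**Lemma 2.3.** *For each $\lambda_0$, the matrices with no invisible eigenfunction for $|\lambda|\le\lambda_0$ form an open dense subset of $\mathcal S$.*

*Proof.* Such eigenfunctions correspond to pairs $(\lambda,[f])$ with $[f]\in\mathbb P(\ker b^\star)$ and $S(\pi,\lambda)f=0$. Openness follows by compactness.

For density, fix $A$ and enlarge $\lambda_0$ so that no eigenvalue has modulus $\lambda_0$. Let $\Phi=S(\cdot,\lambda)f$. The derivative of $S(\pi,\lambda)f$ with respect to $A^\star$, in a complex direction $H$, is $w(\pi)$, where
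$$-D^\star w''+(A^\star-\lambda)w=-H\Phi,\qquad w(0)=w'(0)=0.$$
Every value $w(\pi)$ is attained: cut off a solution of (3) in an interval where $\Phi\ne0$, and read off $H$.

By compactness, finitely many real smooth directions $H_1,\dots,H_m$ give this surjectivity over $\mathbb C$ at all the pairs above. Replace $A^\star$ by $A^\star+\sum t_iH_i$, with $t$ in a small ball of $\mathbb C^m$. The solutions $(t,\lambda,[f])$ with $|\lambda|<\lambda_0$ form a complex manifold, possibly empty, of dimension $m+1+(n-2)-n=m-1$. Its projection to the ball is proper. By Remmert's proper mapping theorem, the image is an analytic set of dimension less than $m$. It therefore has empty interior in $\mathbb R^m$. $\square$

## 3. Boundary null controllability

We prove (8) under the assumptions of Theorem 1.1. In case a), the constants will be uniform in a $C^0$-neighbourhood of $A$.

### 3.1. Reduction to approximate boundary conditions

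Suppose this fails. Then there are $A_m\to A$ uniformly (with $A_m=A$ in case b)), $|\lambda_m|\to\infty$, and solutions of the corresponding equations (3) such that, omitting the index,
$$\Phi(0)=0,\qquad|\Phi'(0)|=1,\qquad|\Phi(\pi)|+|b^\star\Phi'(0)|\le e^{-m\rho}.$$
Gronwall's lemma gives $|\Phi(\pi)|+|\Phi'(\pi)|\ge e^{-C\rho}$. Our changes of variables cost only powers of $\rho$, so the boundary errors remain negligible after each of them.

Suppose $|y|\to\infty$ along a subsequence. By (4), the vector $U=(U^+,U^-)$, with $U^\pm=\Psi\pm\Psi'/(ik)$, satisfies
$$U'=\big(\operatorname{diag}(ikI,-ikI)+O(\kappa)\big)U.$$
Since $|U^+(0)|=|U^-(0)|$, Lemma 2.1 makes one half negligible compared with the other at $\pi$. This contradicts $U^+(\pi)+U^-(\pi)=o(|U(\pi)|)$.

We may thus assume that $y$ converges, and we use its limit to define the rates. In case a), choose $\tilde\beta\to\beta$ so slowly that $\|\tilde\beta'\|_\infty=o(\kappa)$. In both cases $R=o(\kappa)$, and
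$$X^++X^-=o(|X|)\qquad\text{at }x=0\text{ and }x=\pi.\tag{9}$$
Let $l$ be the largest index with $b_l\ne0$. Then $\varepsilon^{l-1}b^\star\Phi'(0)=b_l\Psi_l'(0)+O(\varepsilon|\Psi'(0)|)$. By (5) and (9),
$$\sum_j\omega_j^{1-l}X_j^+(0)=o(|X(0)|).\tag{10}$$

### 3.2. The pinched case

Call a point *neutral* if some rate vanishes there. Suppose that $c'<\pi$ and that $[c',\pi]$ has no neutral point. The set $J$ of modes with positive rate on this interval dominates, and contains one mode of each pair $(j,\pm)$. By (9) at $\pi$ and Lemma 2.1, read backwards,
$$X_J(c')=o(|X(c')|).\tag{11}$$
If there is no neutral point, the choice $c'=0$ contradicts (9).

Otherwise, let $c$ be the last neutral point, with $y=s\beta(c)$ and $s=s_{j_0}$. We claim that
$$|s_j\beta(x)-y|>|s\beta(x)-y|\qquad\text{for }j\ne j_0,\ 0\le x\le c.\tag{12}$$
This is clear if $s=0$ or $x=c$. If it failed in another case, then by continuity $y/\beta(x)=(s+s')/2$ for some $x<c$ and some neighbour $s'$ of $s$. This means
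$$\frac{\beta(x)}{\beta(c)}-1=\frac{s-s'}{s+s'},$$
which is excluded by (7), the symmetry of the $s_j$, and $\theta(A)<\theta_n$.

Set $c'=\pi$ if $c=\pi$. Otherwise take $c'\in(c,\pi)$ such that (12) still holds on $[0,c']$. For each $j\neq j_0$, select the mode $(j,\pm)$ with positive rate. These $n-1$ modes form a set $I$ that dominates on $[0,c']$.

By (9) and (10), $|X(0)|\le C|X_I(0)|$. Lemma 2.1 then gives $X_{I^c}(c')=o(|X(c')|)$. If $c'=\pi$, this contradicts (9). If $c'<\pi$, it contradicts (11), since $I\subset J$.

### 3.3. The analytic case

For small $\delta>0$, equation (6) is holomorphic near the closed rhombus with vertices $0$, $\pi$ and $\zeta_\pm=\pi/2\pm i\delta$. Parametrize by arclength the segment from $\zeta_+$ to a point of $[0,\pi]$. Along it, the modes $(j,+)$ dominate with gap at least $c\rho$, and the error is $O(\kappa)$.

By Lemma 2.1, the solutions $U$ of (6) with $U^-(\zeta_+)=0$ satisfy $|U^-|\le C\varepsilon|U^+|$ on $[0,\pi]$. Likewise, the solutions $W$ with $W^+(\zeta_-)=0$ satisfy $|W^+|\le C\varepsilon|W^-|$. These two $n$-dimensional spaces are therefore complementary.

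Write $X=U+W$, $u=U^+$ and $w=W^-$. Then
$$u'=iKu+o(\kappa|u|),\qquad w'=-iKw+o(\kappa|w|),$$
and $u+w=o(|u|+|w|)$ at both endpoints. Along a subsequence, $u(0)/|u(0)|\to u_\infty$.

Let $I=\{j:s_j\ge s\}$, where $s$ is the largest $s_j$ for which $(u_\infty)_j\ne0$. This set dominates for $u$ from left to right, and for $w$ from right to left. Lemma 2.1 and the endpoint relations show successively that the $I^c$-parts of $u(\pi)$, $w(\pi)$, $w(0)$ and $u(0)$ are relatively negligible. Since the $s_j$ are distinct, $u_\infty$ has exactly one nonzero coordinate. This contradicts (10).

### 3.4. Proof of Theorem 1.1

We have proved (8), so $\mathcal X_T=\mathcal N^\perp$ by Proposition 2.2. If $\mathcal N\ne\{0\}$, it contains an invisible eigenfunction. Conversely, an invisible eigenfunction prevents null controllability by (2). This gives the equivalence. The last assertion follows from Lemma 2.3 and the local uniformity of $\lambda_0$ in case a). $\square$

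## 4. Lack of null controllability

For odd $n$, let $\mathcal B=\{A\in\mathcal S:\theta(A)>\theta_n\}$. For even $n$, let $\mathcal B$ consist of the $A\in\mathcal S$ with nonconstant $\alpha$, with the extra condition $\alpha<0$ if $n=4$. In the even case, $\mathcal B$ is open, and dense in the sets of Theorem 1.3. We first derive the main results from the following proposition.

**Proposition 4.1.** *Let $A\in\mathcal B$ and $\ell\in\mathbb N$. There are real smooth matrices $A_m\to A$ in $C^\ell$ having invisible eigenfunctions with $|\lambda_m|\to\infty$.*

### 4.1. Proofs of Theorems 1.2 and 1.3 and of Corollary 1.4

Suppose that $\mathcal X_T$ has finite codimension. Since $\mathcal X_T$ increases with $T$, we may take $T$ to be an integer. The space $\mathcal X_T$ is the projection of the closed subspace $\{(z^0,v):z(T)=0\}$. Thus $\mathcal X_T+L^2$ is an operator range of finite codimension in $H^{-1}$, hence closed. It is also dense, so it equals $H^{-1}$. By (2) and the uniform boundedness principle, there is an integer $C$ such that
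$$\|\varphi(T)\|_{H^1_0}\le C\big(\|h\|_{L^2(0,T)}+\|\varphi(T)\|_{L^2}\big)\qquad\text{for all }\varphi^0\in H^1_0.\tag{13}$$

For fixed $\varphi^0$, both sides depend continuously on $A\in C^0$. Hence the set $\mathcal F_{T,C}$ of matrices satisfying (13) is closed. An invisible eigenfunction has $h=0$ and $\|\Phi\|_{H^1_0}^2\ge c|\lambda|\|\Phi\|_{L^2}^2$, with $c$ locally uniform in $A$. It therefore violates (13) when $|\lambda|$ is large. By Proposition 4.1, each $\mathcal F_{T,C}$ is nowhere dense in $\mathcal B$.

By Lemma 2.3, approximate controllability is a residual property. Both theorems follow.

For the corollary, control at $\pi$ amounts to replacing $A$ by $A^\flat(x)=A(\pi-x)$. If $\beta$ increases and $t=\beta(\pi)/\beta(0)$, then $\theta(A)=1-1/t$ and $\theta(A^\flat)=t-1$. Taking $t$ slightly above $1+\theta_n$ shows that the open set $\{\theta(A)<\theta_n<\theta(A^\flat)\}$ is nonempty. Theorems 1.1 and 1.2 and Baire's theorem give the required matrix in this set. $\square$

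### 4.2. Proof of Proposition 4.1

Adding a real matrix $\Sigma(x)$ to $\mathcal M$ in (4) amounts to adding the real matrix $D^\star\Theta\Sigma\Theta^{-1}$ to $A^\star$. Since $|\Theta||\Theta^{-1}|\le\rho^2$, it suffices to use perturbations with $\|\Sigma\|_{C^\ell}=O(\rho^{-3})$.

**Step 1: choice of the modes.** We choose points $0<p<q<\pi$, a number $y$, and a set $G$ of one or two modes with a common rate $r$.

For odd $n$, take $p,q$ with $|\beta(p)/\beta(q)-1|>\theta_n$. Let $s>s'$ be the two largest $s_j$. By the equality in (7), one of the following choices is possible.

- If $\beta(p)>\beta(q)$, take $s\beta(q)<y<\frac{s+s'}2\beta(p)$. Let $G$ consist of the mode with rate $r=s\beta-y$.
- If $\beta(p)<\beta(q)$, take $\frac{s+s'}2\beta(p)<y<s'\beta(q)$. Here $s'>0$. Let $G$ consist of the mode with rate $r=y-s'\beta$.

For even $n$, let $\omega=e^{i\pi/n}$ if $\alpha<0$, and $\omega=e^{2i\pi/n}$ if $\alpha>0$. By our assumptions, $\omega$ is neither real nor purely imaginary. Both $\omega$ and $-\bar\omega$ are among the $\omega_j$, with the same imaginary part $s>0$. Take $\beta(p)\ne\beta(q)$ and $y$ strictly between $s\beta(p)$ and $s\beta(q)$. Let $G$ consist of the two corresponding modes whose rate is positive at $p$.

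In all cases $r(p)>0>r(q)$, and at least two indices $j$ satisfy $|s_j\beta(p)-y|\le r(p)$. Hence the sets
$$G_+=\{a:r_a(p)>r(p)\},\qquad G_-=\{a:r_a(q)<r(q)\}$$
satisfy
$$|G_+|+1\le n-1,\qquad|G_-|+|G|\le n.\tag{14}$$
By avoiding finitely many values of $y$, we ensure that no mode outside $G$ has rate $r$ at $p$ or at $q$. Also, *the roots $\omega_j$ occurring in $G$ and their conjugates are $2|G|$ distinct numbers*.

We fix $y$ and let $\rho\to\infty$.

**Step 2: diagonalization.** Let $\mu=\varepsilon+1/\kappa=O(\rho^{-1/n})$. In this step, every estimate holds for each $x$-derivative as well. We have $R=O(\kappa\mu)$, and $(\Lambda_a-\Lambda_{a'})^{-1}=O(1/\kappa)$ for $a\ne a'$.

If $R=O(\kappa\mu^m)$, absorb its diagonal into $\Lambda$ and solve $[\Lambda,Q]=-R$ with $Q=O(\mu^m)$. The change of variables $I+Q$ leaves the remainder
$$(I+Q)^{-1}(RQ-Q')=O(\kappa\mu^{m+1}).$$
For any $M$, finitely many steps give $X=\mathcal TY$, with $\mathcal T=I+O(\mu)$ and
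$$Y'=(\widetilde\Lambda+\widetilde R)Y,\qquad\widetilde\Lambda=\Lambda+O(\kappa\mu)\text{ diagonal},\qquad\widetilde R=O(\rho^{-M}).\tag{15}$$

**Step 3: general position of the boundary conditions.** Using (14), let $V$ be the space of solutions with $\Phi(0)=0$ and $\Phi'(0)$ in a fixed subspace of $\ker b^\star$ of dimension $|G_+|+1$. Let $W$ be the space of solutions with $\Phi(\pi)=0$ and $\Phi'(\pi)$ in a fixed subspace of dimension $|G_-|+|G|$.

We claim that, along a sequence $\rho\to\infty$, real perturbations of size $O(\rho^{-3})$ in $C^\ell$, supported in $(0,p)$ and $(q,\pi)$, ensure
$$|Y(p)|\le\rho^{C_1}|Y_{G_+\cup G}(p)|\ \text{ on }V,\qquad|Y(q)|\le\rho^{C_1}|Y_{G_-\cup G}(q)|\ \text{ on }W,\tag{16}$$
with $C_1$ independent of $M$. We treat $V$, taking for $I$ the union of $G_+$ and one mode of $G$. The proof for $W$ is symmetric, with $I=G_-\cup G$.

Use the Cauchy data $(\Psi,\Psi'/\rho)$ at $p$. Let $\iota_\rho:\mathbb C^{|I|}\to\mathbb C^{2n}$ be an isometry onto the unperturbed data of $V$. Let $\Pi_\rho$ map Cauchy data to $Y_I(p)$. Along a sequence, $\iota_\rho\to\iota$ and $\Pi_\rho\to\Pi$. The limits are respectively injective and surjective, and do not depend on $M$.

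Add $\zeta\rho^2H(\rho(x-p))$ to $\mathcal M$, where $H\in C_c^\infty((-\infty,0);\mathbb R^{n\times n})$. This multiplies the data at $p$ by a matrix $g_\rho(\zeta)$, entire in $\zeta$. In the variable $t=\rho(x-p)$, the equation converges to $\ddot\Psi=(-I+\zeta H)\Psi$. So $g_\rho$ converges locally uniformly to the corresponding matrix $g_H$.

We can choose $H$ with $\det(\Pi g_H(1)\iota)\ne0$. Indeed, a bump of real matrix mass $\sigma$, concentrating at a point of $-\pi\mathbb N^*$ or of $-\pi/2-\pi\mathbb N$, contributes in the limit the respective factor
$$\begin{pmatrix}I&0\\ \sigma&I\end{pmatrix}\qquad\text{or}\qquad\begin{pmatrix}I&-\sigma\\0&I\end{pmatrix}.$$
These matrices and their commutators include all elementary matrices. Thus $g_H(1)$ can approximate any element of $SL(2n,\mathbb R)$. The polynomial $g\mapsto\det(\Pi g\iota)$ is homogeneous and nonzero, so it cannot vanish identically on that group.

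Fix such an $H$. Let $m_0\ge0$ be the order of vanishing of $\det(\Pi g_H(\zeta)\iota)$ at $0$. By Hurwitz's theorem, in a fixed small disc, $\det(\Pi_\rho g_\rho(\zeta)\iota_\rho)$ is a monic polynomial of degree $m_0$ times a function uniformly bounded away from zero. Some real $\zeta\in[0,\rho^{-\ell-5}]$ lies at distance at least $c\rho^{-\ell-5}$ from all its zeros. For this $\zeta$, the determinant has modulus at least $c\rho^{-(\ell+5)m_0}$. Cramer's rule proves the claim.

We keep these two perturbations and fix $M\ge\max(C_1,\ell+5)$. Equation (15) is unchanged on $[p,q]$.

**Step 4: isolating $G$.** Choose $0<\delta<(q-p)/4$ so that the strict inequalities between $r$ and the other rates persist on $[p,p+2\delta]$ and on $[q-2\delta,q]$.

By counting dimensions, there is a nonzero $Y^L\in V$ with $Y^L_{G_+}(p+2\delta)=0$. Lemma 2.1, read backwards, gives $|Y^L_{G_+}|\le C\rho^{-M}|Y^L|$ on $[p,p+2\delta]$. Apply it also forwards to $G_+\cup G$, with $Q_0=\rho^{C_1}$. Since $\rho^{C_1}e^{-c\kappa\delta}=O(\rho^{-M})$, the solution $Y=Y^L$ satisfies
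$$|Y_{G^c}|\le C\rho^{-M}|Y_G|\tag{17}$$
on $J_L=[p+\delta,p+2\delta]$.

Symmetrically, (17) holds on $J_R=[q-2\delta,q-\delta]$ for all elements of
$$W_1=\{Y\in W:Y_{G_-}(q-2\delta)=0\}.$$
Since $\dim W_1\ge|G|$, the map $Y\mapsto Y_G(x)$ is a bijection from $W_1$ onto $\mathbb C^{|G|}$ for each $x\in J_R$.

**Step 5: gluing.** Write $F=\mathcal O(\rho^\nu)$ when $|F^{(i)}|\le C_i\rho^{\nu+i}$ for all $i$. Where (17) holds, (15) gives by induction
$$|Y^{(i)}|\le C_i\rho^i|Y_G|,\qquad|Y_{G^c}^{(i)}|\le C_i\rho^{i-M}|Y_G|.$$
Therefore $Y^L_{G^c}=\Xi_LY^L_G$ on $J_L$, where
$$\Xi_L=Y^L_{G^c}(Y^L_G)^\star/|Y^L_G|^2=\mathcal O(\rho^{-M}).$$
Similarly, $W_1$ is a graph $Y_{G^c}=\Xi_RY_G$ over $J_R$, with $\Xi_R=\mathcal O(\rho^{-M})$. To check this bound at a given point, use the basis of $W_1$ whose $G$-part is the identity there.

On $[p+\delta,q-\delta]$, set $\Xi=\chi_L\Xi_L+\chi_R\Xi_R$. The fixed cutoffs $\chi_L,\chi_R$ are supported in $J_L,J_R$ and equal $1$ near $p+\delta$ and $q-\delta$, respectively. Solve
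$$u'=\big(\widetilde\Lambda_G+\widetilde R_{GG}+\widetilde R_{GG^c}\Xi\big)u,\qquad u(p+\delta)=Y^L_G(p+\delta),$$
and define $Y_G=u$, $Y_{G^c}=\Xi u$. The function $u$ never vanishes. By uniqueness, $Y=Y^L$ near $p+\delta$, and $Y$ coincides with some $Y^R\in W_1$ near $q-\delta$. The defect of $Y$ in (15) is $\mathcal O(\rho^{1-M})u$.

Let $\Psi$ and $\Psi_1$ be the two right-hand sides of (5), with $X=\mathcal TY$. Then
$$\Psi'-\Psi_1=\mathcal O(\rho^{1-M})u,\qquad\Psi_1'-\mathcal M\Psi=\mathcal O(\rho^{2-M})u.$$
Since $u'=\mathcal O(\rho)u$, we obtain
$$E:=\Psi''-\mathcal M\Psi=\mathcal O(\rho^{2-M})u.$$
This error vanishes near both ends of $[p+\delta,q-\delta]$.

**Step 6: a real coefficient.** We have $\Psi=\sum_{a=(j,\pm)\in G}u_aP_j+o(|u|)$. By Step 1, these $P_j$ and their conjugates are distinct columns of the invertible matrix $P$. Hence the real $n\times2$ matrix $Z=(\Re\Psi\,|\,\Im\Psi)$ has least singular value at least $c|u|$. Also $|Z^{(i)}|\le C_i\rho^i|u|$. It follows that
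$$\Sigma=(\Re E\,|\,\Im E)(Z^\star Z)^{-1}Z^\star=\mathcal O(\rho^{2-M}).$$
This matrix is real, smooth and compactly supported in $(p+\delta,q-\delta)$. It satisfies $\Sigma\Psi=E$ and $\|\Sigma\|_{C^\ell}=O(\rho^{-3})$.

Add $\Sigma$ to the perturbations of Step 3. Extend $\Psi$ to the left by the solution $Y^L\in V$, and to the right by $Y^R\in W$. Then $\Phi=\Theta\Psi$ is a nonzero solution of the perturbed equation (3), with $|\lambda|=d\rho^2$ and
$$\Phi(0)=\Phi(\pi)=0,\qquad b^\star\Phi'(0)=0.$$
The total change in $A$ is $O(\rho^{-1})$ in $C^\ell$. $\square$
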